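# A Short Proof of the Marginalized Cramér–Rao Bounds for Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Prasad and Murthy's Marginalized Cramér–Rao Bound (MCRB) for a vector drawn from a generalized compressible prior. The proof evaluates one beta integral and integrates the inequality $2us\le u^2+s^2$ along parallel lines. It uses no second derivatives, moment assumptions or quoted information inequalities. It covers every shape exponent $\tau>1/2$, including the double Pareto case, where the original Hessian calculation does not apply. We show that neither this range nor the constant in the bound can be improved. The same elementary inequality, together with one scalar Gaussian integral, gives the MCRBs for the hyperparameters and the noise variance.

## I. Introduction

Sparse Bayesian Learning (SBL) recovers a signal from few measurements by assigning it a prior under which most entries are small and a few are large [1], [2]. Lower bounds on the Mean Square Error (MSE) show how much room for improvement such an estimator leaves. Prasad and Murthy [3] derived a family of these bounds. The tightest, the MCRBs, arise when the nuisance variables are integrated out, and they are the subject of the four theorems in [3].

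The measurement model is

$$\mathbf y=\boldsymbol\Phi\mathbf x+\mathbf n,\tag{1}$$

where $\boldsymbol\Phi\in\mathbb R^{N\times L}$ is any known matrix and $\mathbf n\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of $\mathbf x$, with $\sigma^2>0$. When $\mathbf x$ is to be estimated, its entries are independent and follow the Generalized Compressible Prior (GCP)

$$f(x)=K\Big(1+\frac{\lambda|x|^\tau}{\nu}\Big)^{-\frac{\nu+1}{\tau}},\qquad 
K=\frac\tau2\Big(\frac\lambda\nu\Big)^{1/\tau}\frac{\Gamma(\frac{\nu+1}{\tau})}{\Gamma(\frac1\tau)\Gamma(\frac\nu\tau)},\tag{2}$$

with $\tau,\nu,\lambda>0$. When the hyperparameters $\boldsymbol\gamma\in(0,\infty)^L$ are to be estimated, $\mathbf x\sim\mathcal N(0,\operatorname{diag}(\boldsymbol\gamma))$, so that

$$\mathbf y\sim\mathcal N(0,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma=\sigma^2\mathbf I+\boldsymbol\Phi\operatorname{diag}(\boldsymbol\gamma)\boldsymbol\Phi^T.\tag{3}$$

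We take the main theorem of [3] to be its Theorem 3, the MCRB under (2). We also prove the other three theorems, and keep their numbering.

The derivations in [3] quote a general information inequality and then compute an expected Hessian. The Bayesian inequality is due to Van Trees [4], with later proofs and extensions in [5]–[8]. The closest argument to ours is his integration by parts, which is presented for the scalar Gaussian channel in [9, App. 3.A]. The density (2) is the generalized $t$ density of McDonald and Newey [10], and beta integrals for its information measures appear in [11, App. A]. The information matrices for (3) are instances of the Slepian–Bangs formula; see [12], [13].

This paper provides the following.

- We prove the main theorem directly, including the information inequality itself. Fixing the right direction at the outset reduces the matrix statement to one scalar inequality.
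- We show that $\tau>1/2$ is the exact range of the theorem. This restriction is not stated in [3].
- We prove the two theorems on (3) together, without matrix derivatives or differentiation under an integral sign.

Sec. II sets up the reduction to a scalar inequality. Secs. III and IV state the bounds for known and unknown noise variance. Sec. V compares the proofs with earlier ones, and Sec. VI concludes. All proofs are in the Appendix. The main theorem needs only Sec. II and Appendix A.

**Notation:** The $i$th column of $\boldsymbol\Phi$ is $\Phi_i$. We write $\mathbb E$ for expectation, $\operatorname{Tr}$ for trace, $\Gamma$ for the gamma function, and $\succeq$ for the order on quadratic forms. The function $\psi$ equals $-f'/f$ away from the origin, and $\psi(0)=0$.

## II. Preliminaries

An estimator $\hat{\boldsymbol\theta}$ of the unknown vector $\boldsymbol\theta$ is a measurable function of $\mathbf y$. Its MSE matrix is

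$$\mathbf E^{\boldsymbol\theta}=\mathbb E\big[(\hat{\boldsymbol\theta}-\boldsymbol\theta)(\hat{\boldsymbol\theta}-\boldsymbol\theta)^T\big].$$

When $\boldsymbol\theta$ is random, the expectation includes $\boldsymbol\theta$, and the estimator is arbitrary. When $\boldsymbol\theta$ is deterministic, the estimator is assumed, as usual, to be locally unbiased:

$$\mathbb E_{\boldsymbol\theta+\mathbf h}[\hat{\boldsymbol\theta}]=\boldsymbol\theta+\mathbf h+o(\|\mathbf h\|),\tag{4}$$

with equality $\mathbb E_{\boldsymbol\theta}[\hat{\boldsymbol\theta}]=\boldsymbol\theta$ at $\mathbf h=0$. Every unbiased estimator satisfies this condition.

Given a positive definite matrix $\mathbf M$ and a vector $\mathbf a\ne0$, put

$$u=\mathbf a^T(\hat{\boldsymbol\theta}-\boldsymbol\theta),\qquad 
\mathbf b=\mathbf M^{-1}\mathbf a,\qquad 
m=\mathbf a^T\mathbf b=\mathbf b^T\mathbf M\mathbf b>0.\tag{5}$$

The bound $\mathbf E^{\boldsymbol\theta}\succeq\mathbf M^{-1}$ says that $\mathbb E[u^2]\ge m$ for every $\mathbf a$. In this form it is meaningful even when the MSE is infinite. In each case we obtain it as

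$$2m\le\mathbb E[u^2]+m,\tag{6}$$

by averaging $2us\le u^2+s^2$ for a suitable $s$. This reflects the classical view of information bounds as orthogonal projections [6].

## III. Lower Bounds when $\sigma^2$ is Known

### A. MCRB for $\boldsymbol\theta=\boldsymbol\gamma$

We begin with deterministic hyperparameters. The regularity condition checked in [3] is that the score, the gradient of the log likelihood, has mean zero.

**Theorem 1.** *Under (3), the score for $\boldsymbol\gamma$ has mean zero and covariance $\mathbf M^{\boldsymbol\gamma}$, where*

$$\mathbf M^{\boldsymbol\gamma}_{ij}=\tfrac12\big(\Phi_i^T\boldsymbol\Sigma^{-1}\Phi_j\big)^2.$$

*If this matrix is nonsingular, every locally unbiased estimator satisfies $\mathbf E^{\boldsymbol\gamma}\succeq(\mathbf M^{\boldsymbol\gamma})^{-1}$.*

*Proof:* See Appendix C.

### B. MCRB for $\boldsymbol\theta=\mathbf x$

Integrating out inverse gamma hyperparameters produces the Student-$t$ prior, which is (2) with $\tau=2$.

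**Theorem 2.** *Under (1) and (2) with $\tau=2$, every estimator satisfies*

$$\mathbf E^{\mathbf x}\succeq\Big(\frac{\boldsymbol\Phi^T\boldsymbol\Phi}{\sigma^2}+\frac{\lambda(\nu+1)}{\nu+3}\mathbf I\Big)^{-1}.$$

This is a special case of the main theorem.

**Theorem 3.** *Under (1) and (2) with $\nu,\lambda>0$ and $\tau>1/2$, every estimator satisfies $\mathbf E^{\mathbf x}\succeq\mathbf M_\tau^{-1}$, where*

$$\mathbf M_\tau=\frac{\boldsymbol\Phi^T\boldsymbol\Phi}{\sigma^2}+T_\tau\mathbf I,\qquad 
T_\tau=\frac{\tau^2(\nu+1)}{\nu+\tau+1}\Big(\frac\lambda\nu\Big)^{2/\tau}
\frac{\Gamma(\frac{\nu+2}{\tau})\,\Gamma(2-\frac1\tau)}{\Gamma(\frac1\tau)\,\Gamma(\frac\nu\tau)}.\tag{7}$$

*Proof:* See Appendix A.

The generalized double Pareto prior has $\tau=1$, which gives $T_1=\lambda^2(\nu+1)^2/(\nu(\nu+2))$.

### C. Range of Validity

For $\tau\le1/2$, the expression $T_\tau$ is undefined when $1/\tau$ is an integer, and is a finite real number otherwise. The next proposition shows that no finite constant gives a generally valid bound for these $\tau$. Theorem 3 therefore covers every exponent for which the statement in [3] is true.

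**Proposition 1.** *Let $N=L=1$, $\boldsymbol\Phi=1$ and $\tau,\nu,\lambda>0$. Suppose that $C\in\mathbb R$ and that, for all sufficiently small $\sigma$, every estimator of $x$ has MSE at least $(\sigma^{-2}+C)^{-1}$. Then $\tau>1/2$ and $C\ge T_\tau$.*

*Proof:* See Appendix B.

## IV. Lower Bounds when $\sigma^2$ is Unknown

We now append the deterministic noise variance $\xi=\sigma^2$ to the hyperparameters.

**Theorem 4.** *Under (3), the score for $\boldsymbol\theta=[\boldsymbol\gamma^T,\xi]^T$ has mean zero and covariance*

$$\mathbf M_\xi=\begin{bmatrix}\mathbf M^{\boldsymbol\gamma}&\mathbf v\\ \mathbf v^T&\frac12\operatorname{Tr}(\boldsymbol\Sigma^{-2})\end{bmatrix},\qquad v_i=\tfrac12\Phi_i^T\boldsymbol\Sigma^{-2}\Phi_i .$$

*If this matrix is nonsingular, every locally unbiased estimator satisfies $\mathbf E^{\boldsymbol\theta}\succeq\mathbf M_\xi^{-1}$.*

*Proof:* See Appendix C.

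## V. Discussion

### A. Comparison with the Original Proof

The proof of Theorem 3 in [3] differentiates $\log f$ twice, separates the two signs of $x$, evaluates two beta integrals and recombines them. It then appeals to the Bayesian bound, disregarding the origin as a set of measure zero.

Disregarding the origin is legitimate only for $\tau>1$. For $\tau=1$, we have $-(\log f)''=-\psi^2/(\nu+1)$ away from the origin. Its mean is the negative number $-T_1/(\nu+1)$, rather than $T_1$. For $\tau<1$, the second derivative has a nonintegrable singularity of order $|x|^{\tau-2}$. Appendix A differentiates only once, and so treats all $\tau>1/2$ alike.

### B. Comparison with the Textbook Route

The general theorems in [5] and [7] do not directly cover Theorem 3. The multivariate version in [5] assumes a compact parameter set, and [7, Thm. 12] assumes $\mathbb E\|\mathbf x\|^2<\infty$, that is, $\nu>2$.

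The shortest complete proofs that we can assemble from earlier work are as follows. For Theorem 3, one combines the argument of [4] with a beta integral for the squared score. For Theorem 4, one combines the classical bound with the Slepian–Bangs formula, both proved in [12]. Table I lists the steps.

**Table I.** Steps needed by each proof.

| Step | Proof in [3] | Textbook route | This paper |
|---|---|---|---|
| Inequality for $\mathbf x$ | Quoted | Error–score correlation matrix by parts, Fubini for signed integrands, matrix Cauchy–Schwarz | One scalar inequality, integrated along lines |
| Constant $T_\tau$ | Two derivatives, two beta integrals | One derivative, one beta integral | The same, with no need to solve for $x$ or $dx$ |
| Information for $\boldsymbol\gamma,\xi$ | Three Hessian blocks | Matrix derivatives, moments of quadratic forms | One diagonalization, one scalar Gaussian integral |
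| Inequality for $\boldsymbol\gamma,\xi$ | Quoted | Differentiation under the integral, matrix Cauchy–Schwarz | The same Gaussian integral and $2us\le u^2+s^2$ |

The ingredients are classical. On a single line, our argument is the integration by parts that underlies both [4] and Weyl's proof of the uncertainty principle [14]. The difference quotient in Appendix C is the device of Hammersley [15] and of Chapman and Robbins [16]. Appendix B uses Stein's identity [17] and the variational description of Fisher information, as in Huber [18].

The saving over the textbook route is smaller than the saving over [3], and it comes from removing steps rather than from a new principle. Choosing $\mathbf b$ first removes the correlation matrix and the matrix inequality. Applying the scalar inequality before integrating leaves only nonnegative multiple integrals, which need no integrability check.

## VI. Conclusion

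All four marginalized bounds of [3] follow from $2us\le u^2+s^2$, applied in the direction $\mathbf M^{-1}\mathbf a$. Each of the two models requires one explicit scalar integral. The bound for the generalized compressible prior holds for all $\nu,\lambda>0$ exactly when $\tau>1/2$, and its constant is the best possible.

## Appendix

### A. Proof of Theorems 2 and 3

*The constant.* Put $c=(\lambda/\nu)^{1/\tau}$ and $r=(\nu+1)/\tau$. For $x>0$, let $w=1/(1+(cx)^\tau)$, which decreases from $1$ to $0$. Then

$$f=Kw^r,\qquad \psi=(\nu+1)c\,(cx)^{\tau-1}w=(\nu+1)c\,w^{1/\tau}(1-w)^{1-1/\tau}.$$

Since $f$ is even and $\psi^2f\,dx=-\psi\,df$,

$$\mathbb E[\psi(x_i)^2]=2Kr(\nu+1)c\int_0^1w^{\frac{\nu+2}{\tau}-1}(1-w)^{1-\frac1\tau}\,dw.\tag{8}$$

The integral is infinite for $\tau\le1/2$. For $\tau>1/2$, it equals $\Gamma(\frac{\nu+2}{\tau})\Gamma(2-\frac1\tau)/\Gamma(r+2)$. Inserting $K$ and $\Gamma(r+2)=r(r+1)\Gamma(r)$ shows that (8) equals $T_\tau$.

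*The inequality.* Use (5) with $\mathbf M=\mathbf M_\tau$. The joint density of $\mathbf x$ and $\mathbf y$ is

$$p\propto e^{-\|\mathbf y-\boldsymbol\Phi\mathbf x\|^2/(2\sigma^2)}\prod_i f(x_i).$$

For functions of $(\mathbf x,\mathbf y)$, let a prime denote $d/dt$ along the line $\mathbf x=\mathbf x_0+t\mathbf b$, with $\mathbf y$ fixed. Set

$$s=\frac{p'}p=\frac{(\boldsymbol\Phi\mathbf b)^T\mathbf n}{\sigma^2}-\sum_i b_i\psi(x_i).$$

The terms on the right are independent. They have mean zero, because $\mathbf n$ is centered and $\psi$ is odd. Hence

$$\mathbb E[s^2]=\|\boldsymbol\Phi\mathbf b\|^2/\sigma^2+T_\tau\|\mathbf b\|^2=m.$$

The estimator is constant along each line, so $u'=-m$. Therefore, at all but finitely many points of the line,

$$2mp+2(up)'=2usp\le(u^2+s^2)\,p.\tag{9}$$

The function $up$ is locally absolutely continuous in $t$, because $f$ is continuous and its derivative, of order $|x|^{\tau-1}$ near zero, is locally integrable. Moreover, $up=O(|t|^{-\nu})$ as $|t|\to\infty$. Indeed, $u$ is affine in $t$, any factor $f(x_i)$ with $b_i\ne0$ is $O(|t|^{-\nu-1})$, and the other factors of $p$ are bounded.

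Integrating (9) over $[-\rho,\rho]$ and letting $\rho\to\infty$ thus removes the derivative term:

$$2m\int p\,dt\le\int(u^2+s^2)\,p\,dt.$$

Both integrands are nonnegative. Integrating over $\mathbf x_0\perp\mathbf b$ and over $\mathbf y$ gives $2m\le\mathbb E[u^2]+\mathbb E[s^2]$, which is (6). This proves Theorem 3.

Setting $\tau=2$ in (7) gives $T_2=\lambda(\nu+1)/(\nu+3)$, which proves Theorem 2. ∎

### B. Proof of Proposition 1

Let $\eta:\mathbb R\to[0,1]$ be smooth, with compact support in $\mathbb R\setminus\{0\}$. Then $g=\eta\psi$ is smooth and compactly supported. The estimator $\hat x=y-\sigma^2g(y)$ has error $n-\sigma^2g(y)$. Integration by parts in $n$ gives $\mathbb E[ng(y)]=\sigma^2\mathbb E[g'(y)]$, so its MSE is

$$\sigma^2-\sigma^4\,\mathbb E\big[2g'(y)-g(y)^2\big].$$

By hypothesis, this is at least $(\sigma^{-2}+C)^{-1}=\sigma^2-\sigma^4C/(1+\sigma^2C)$ for small $\sigma$. Cancel $\sigma^2$, divide by $\sigma^4$ and let $\sigma\to0$. Bounded convergence, followed by integration by parts in $x$, gives

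$$C\ge\mathbb E\big[2g'(x)-g(x)^2\big]=\int(2\eta-\eta^2)\,\psi^2f\,dx\ge\int\eta\,\psi^2f\,dx.$$

Letting $\eta$ increase to $1$ on $\mathbb R\setminus\{0\}$ yields $C\ge\mathbb E[\psi(x)^2]$. By (8), this forces $\tau>1/2$ and $C\ge T_\tau$. ∎

### C. Proof of Theorems 1 and 4

*Reduction to independent scalars.* Put $\mathbf A_i=\Phi_i\Phi_i^T$ for $i\le L$, and, for Theorem 4, put $\mathbf A_{L+1}=\mathbf I$. The matrix $\mathbf M$ stated in either theorem has entries

$$\mathbf M_{ij}=\tfrac12\operatorname{Tr}\big(\boldsymbol\Sigma^{-1}\mathbf A_i\boldsymbol\Sigma^{-1}\mathbf A_j\big).$$

For any vector $\mathbf b$ and small $t$, replacing $\boldsymbol\theta$ by $\boldsymbol\theta+t\mathbf b$ adds $t\mathbf B$ to $\boldsymbol\Sigma$, where $\mathbf B=\sum_ib_i\mathbf A_i$. Write

$$\boldsymbol\Sigma^{-1/2}\mathbf B\boldsymbol\Sigma^{-1/2}=\mathbf Q\operatorname{diag}(d_1,\dots,d_N)\,\mathbf Q^T$$

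with $\mathbf Q$ orthogonal. Taking the trace of the square gives $\frac12\sum_kd_k^2=\mathbf b^T\mathbf M\mathbf b$.

Under $\boldsymbol\theta+t\mathbf b$, the entries of $\mathbf z=\mathbf Q^T\boldsymbol\Sigma^{-1/2}\mathbf y$ are independent, with $z_k\sim\mathcal N(0,1+td_k)$. If $\varphi_\delta$ denotes the $\mathcal N(0,1+\delta)$ density, the likelihood ratio of $\boldsymbol\theta+t\mathbf b$ to $\boldsymbol\theta$ is

$$R_t=\prod_k\frac{\varphi_{td_k}(z_k)}{\varphi_0(z_k)}.$$

The score in the direction $\mathbf b$ is the derivative of $\log R_t$ at zero, namely $\frac12\sum_kd_k(z_k^2-1)$. It has mean zero and variance $\frac12\sum_kd_k^2=\mathbf b^T\mathbf M\mathbf b$. Since $\mathbf b$ is arbitrary, this proves the first assertion of each theorem.

*The inequality.* Now take $u,\mathbf b,m$ from (5), and set $s_t=(R_t-1)/t$. For $|\delta|<1$,

$$\int\frac{\varphi_\delta^2}{\varphi_0}\,dz=\frac1{(1+\delta)\sqrt{2\pi}}\int e^{-\frac{(1-\delta)z^2}{2(1+\delta)}}\,dz=(1-\delta^2)^{-1/2}.$$

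Since $\mathbb E[R_t]=1$, it follows that, as $t\to0$,

$$\mathbb E[s_t^2]=\frac{\prod_k(1-t^2d_k^2)^{-1/2}-1}{t^2}\longrightarrow\frac12\sum_kd_k^2=m.$$

By (4), we also have

$$\mathbb E[us_t]=\frac{\mathbf a^T\big(\mathbb E_{\boldsymbol\theta+t\mathbf b}[\hat{\boldsymbol\theta}]-\mathbb E_{\boldsymbol\theta}[\hat{\boldsymbol\theta}]\big)}{t}\longrightarrow\mathbf a^T\mathbf b=m.$$

Taking expectations in $2us_t\le u^2+s_t^2$ and letting $t\to0$ gives (6). ∎

## References

[1] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, pp. 211–244, 2001.

[2] R. Gribonval, V. Cevher, and M. E. Davies, "Compressible distributions for high-dimensional statistics," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, 2012.

[3] R. Prasad and C. R. Murthy, "Cramér–Rao-type bounds for sparse Bayesian learning," *IEEE Trans. Signal Process.*, vol. 61, no. 3, 2013; arXiv:1202.1119.

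[4] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[5] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[6] A. J. Lenstra, "Cramér–Rao revisited," *Bernoulli*, vol. 11, no. 2, pp. 263–282, 2005.

[7] E. Gassiat and G. Stoltz, "The van Trees inequality in the spirit of Hájek and Le Cam," *Statist. Sci.*, vol. 39, no. 4, pp. 644–653, 2024; arXiv:2402.06431.

[8] E. H. Young, "The augmented van Trees inequality," arXiv:2603.04686, 2026.

[9] M. Raginsky and I. Sason, *Concentration of Measure Inequalities in Information Theory, Communications and Coding*, 2nd ed., arXiv:1212.4663.

[10] J. B. McDonald and W. K. Newey, "Partially adaptive estimation of regression models via the generalized t distribution," *Econometric Theory*, vol. 4, 1988.

[11] J.-F. Bercher, "On a $(\beta,q)$-generalized Fisher information and inequalities involving $q$-Gaussian distributions," *J. Math. Phys.*, vol. 53, 063303, 2012; arXiv:1203.1435.

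[12] S. M. Kay, *Fundamentals of Statistical Signal Processing: Estimation Theory*. Prentice Hall, 1993.

[13] O. Besson and Y. I. Abramovich, "On the Fisher information matrix for multivariate elliptically contoured distributions," arXiv:1306.6415, 2013.

[14] H. Weyl, *Gruppentheorie und Quantenmechanik*. Hirzel, 1928.

[15] J. M. Hammersley, "On estimating restricted parameters," *J. Roy. Statist. Soc. B*, vol. 12, 1950.

[16] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, vol. 22, 1951.

[17] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[18] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.
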